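\documentclass[12pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eqd}{\overset{d}{=}}

\title{\bf Sharp sample-size-free complexity bounds\\ for Dirichlet process slice samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slice sampler for a Dirichlet process (DP) model instantiates, at each iteration, a random number of components beyond the $H$ occupied clusters.
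The best available bound on this overhead, due to Franzolini and Gaffi, is of order $\log n\,\log(1/\delta)$ at confidence level $1-\delta$, where $n$ is the sample size.
We derive the exact law of the overhead and show that $n$ can be removed from the bound.
For every dataset and every visited partition, the $(1-\delta)$-quantile is of order $\log H+\log(1/\delta)$, and we identify it, including the leading constant, up to an error $O(\sqrt{\log(H/\delta)})$.
The same approach covers two other priors.
For the Pitman--Yor process we determine the whole tail up to constant factors; when a singleton cluster is present, the mean overhead is finite exactly when the discount is below $(3-\sqrt5)/2$.
For the hierarchical DP the overhead has a geometric tail, uniformly in the numbers of observations, groups and clusters.
Finally, for data generated from a DP model with concentration $\alpha$, a stationary iteration uses on average exactly $n(1+\alpha\log4)$ likelihood evaluations.
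\end{abstract}

\section{Introduction}\label{sec:intro}

The Dirichlet process (DP) of \citet{ferguson} is the usual prior for models in which observations fall into an unknown number of latent groups.
The posterior of the resulting partition is explored by Markov chain Monte Carlo.
Marginal algorithms remove the random measure by integration and move one observation at a time \citep{neal}.
Blocked Gibbs samplers keep a truncated version of the measure, which allows simultaneous moves but changes the target \citep{ishwaran}.
Slice samplers \citep{walker,kalli,ge} allow simultaneous moves and keep the exact target, by drawing a new truncation level $K_n$ at every iteration.

The price is that $K_n$ is unbounded, so the cost of an iteration can only be controlled in probability.
Classical results describe the number of stick-breaking terms needed to reach a fixed accuracy under the prior \citep{muliere,arbel}.
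A posterior upper bound was obtained by \citet[Theorem~3.3]{fg}.
Let $\rho_n$ be the current partition of the $n$ observations, $H_n$ its number of clusters and $\alpha$ the concentration parameter.
They prove that, for every $n\ge2$, $\delta\in(0,1)$ and $\rho_n$,
\begin{equation}\label{eq:fg}
\PP\Bigl(K_n-H_n\le\bigl\{B^{(1)}_\alpha+B^{(2)}_\alpha\log(1/\delta)\bigr\}\log n\Bigm|\rho_n\Bigr)\ge1-\delta,
\end{equation}
with explicit constants, and that the order $\log n$ is attained when all clusters are singletons.
They propose the Pitman--Yor process and the hierarchical DP as directions for extension.
Subsequently, \citet[Supplement~C.5]{mena} bounded the number of additional labels in a different augmentation, in which a decreasing schedule takes the place of the weights.
For Pitman--Yor mixtures, \citet{canale} gave a data-free lower bound on the truncation level of Walker's sampler.

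In this work, we replace \eqref{eq:fg} by a bound that does not involve $n$ and is sharp for every partition.
Uniformly over $n$, $\rho_n$ and $\delta\le1/2$, the conditional $(1-\delta)$-quantile of $K_n-H_n$ equals
\begin{equation}\label{eq:headline}
\min_{0<s\le1}\frac{s\log H_n+\log(1/\delta)}{\log(1+s/\alpha)}+O_\alpha\Bigl(\sqrt{\log(H_n/\delta)}\Bigr).
\end{equation}
The overhead is therefore $O_\PP(1)$ when the number of clusters is bounded, and $O_\PP(\log\log n)$ when it grows logarithmically.
Even when $H_n=n$, the product of logarithms in \eqref{eq:fg} becomes a sum.
We then treat the Pitman--Yor process and the hierarchical DP, and determine the expected number of likelihood evaluations per iteration of the DP sampler.
Throughout, the sampler for the DP is the one studied by \citet{fg}, and the bounds on the overhead require no assumption on the likelihood or the data.

\section{Preliminaries on Dirichlet process and slice samplers}\label{sec:prelim}

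It is convenient to introduce the DP together with the process of \citet{pitmanyor}, denoted by $\mathrm{PY}(\sigma,\alpha,P_0)$.
Here $\sigma\in[0,1)$ is the discount, $\alpha>-\sigma$, and $P_0$ is a non-atomic probability measure.
The DP is the case $\sigma=0$.

\begin{definition}[DP and Pitman--Yor models]\label{def:model}
Let $[n]=\{1,\dots,n\}$ and let $\mathcal L$ be an arbitrary likelihood. The model for the data $Y$ is
\[
Y\mid z_1,\dots,z_n\sim\mathcal L(z_1,\dots,z_n),\qquad z_i\mid G\overset{\mathrm{iid}}{\sim}G\quad(i\in[n]),\qquad G\sim\mathrm{PY}(\sigma,\alpha,P_0).
\]
\end{definition}

Ties among the $z_i$ determine a partition $\rho_n$ of $[n]$.
We write $H=H_n$ for its number of clusters, $n_1,\dots,n_H$ for their sizes, $c_i\in[H]$ for the cluster of $i$, and $\theta=\alpha+\sigma H$.
By Corollary~20 of \citet{pitman}, given $z_1,\dots,z_n$ with distinct values $\phi_1,\dots,\phi_H$, the measure $G$ is distributed as $\sum_{h\le H}\pi_h\delta_{\phi_h}+\pi^\star G'$, where
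\begin{equation}\label{eq:dir}
(\pi_1,\dots,\pi_H,\pi^\star)\sim\mathrm{Dirichlet}(n_1-\sigma,\dots,n_H-\sigma,\theta)
\end{equation}
and $G'\sim\mathrm{PY}(\sigma,\theta,P_0)$ are independent.
In stick-breaking form, the unoccupied weights are
\begin{equation}\label{eq:stick}
\pi_{H+k}=\pi^\star V_kR_{k-1},\qquad R_k=\prod_{j=1}^k(1-V_j),\qquad V_j\overset{\mathrm{ind}}{\sim}\mathrm{Beta}(1-\sigma,\theta+j\sigma),
\end{equation}
with $R_0=1$.
Algorithm~\ref{alg} is the slice sampler built on this representation.
For $\sigma=0$ it is the sampler of \citet{ge}, which is Algorithm~2 of \citet{fg}; for related samplers with $\sigma>0$, see \citet{fall}.

\begin{algorithm}[htb]
\caption{One iteration of the posterior slice sampler}\label{alg}
\begin{algorithmic}[1]
\STATE Label the occupied clusters $1,\dots,H$ and draw $(\pi_1,\dots,\pi_H,\pi^\star)$ from \eqref{eq:dir}.
\STATE Update the occupied atoms $\phi_1,\dots,\phi_H$ given the data and the allocations.
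\STATE Draw independent $u_i\sim\mathrm{Uniform}(0,\pi_{c_i})$, $i\in[n]$, and set $u_{\min}=\min_iu_i$.
\STATE While the unassigned mass is at least $u_{\min}$, add the next weight in \eqref{eq:stick}, with an atom drawn from $P_0$. Let $K_n$ be the total number of components.
\STATE For each $i$, draw $c_i$ from $A_i=\{k:\pi_k>u_i\}\subseteq[K_n]$, with probabilities proportional to the likelihood at $z_i=\phi_k$.
\end{algorithmic}
\end{algorithm}

The \emph{overhead} of an iteration is $D_n=K_n-H_n$.
Since the unassigned mass after $k$ additions is $\pi^\star R_k$, for every integer $k\ge0$ we have
\begin{equation}\label{eq:event}
\{D_n>k\}=\{QR_k\ge1\},\qquad Q=\pi^\star/u_{\min}.
\end{equation}
Given the partition $\rho_n$ at the start of the iteration, the weights and slice variables are independent of the data and of earlier iterations.
Statements conditional on $\rho_n$ thus hold for all datasets, whether or not the chain has converged.
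If $\alpha$ is resampled before step~1, they hold conditionally on its current value.

When $\sigma=0$, the variables $-\log(1-V_j)$ are independent exponentials with rate $\alpha$.
Hence $(-\log R_k)_{k\ge1}$ are the points of a Poisson process with rate $\alpha$, a fact used by \citet{muliere} and \citet{fg}, and
\begin{equation}\label{eq:psi}
\EE[R_k^s]=e^{-k\psi(s)},\qquad\psi(s)=\log(1+s/\alpha),\qquad s>0.
\end{equation}
Below, gamma distributions have unit rate, $x_+=\max(x,0)$, and $C_\alpha$ denotes a constant that depends only on $\alpha$ and may change from line to line.
Proofs are collected in Appendix~\ref{app}.

\section{Sharp high-probability bounds for slice sampler complexity}\label{sec:main}

The proof of \eqref{eq:fg} bounds $\pi^\star$ by one and controls $u_{\min}$ from below.
When $H_n$ is bounded, however, both variables are of order $1/n$, and by \eqref{eq:event} only their ratio matters.
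Our starting point is that the law of this ratio is explicit.

\begin{proposition}[Exact law of the overhead]\label{prop:law}
Let $\sigma\in[0,1)$ and fix $\rho_n$. Let $b_h\sim\mathrm{Beta}(n_h-\sigma,1+\sigma)$ for $h\in[H]$, $g^\star\sim\mathrm{Gamma}(\theta)$ and $\mathcal E\sim\mathrm{Gamma}(1)$ be independent of each other and of $(R_k)$. Put $\Lambda=\sum_{h=1}^H1/b_h$. Then, given $\rho_n$, we have $Q\eqd g^\star\Lambda/\mathcal E$, and for $x>0$ and integers $k\ge0$,
\[
\PP(Q\le x\mid\rho_n)=\EE\bigl[(1+\Lambda/x)^{-\theta}\bigr],\qquad
\PP(D_n\le k\mid\rho_n)=\EE\bigl[(1+\Lambda R_k)^{-\theta}\bigr].
\]
\end{proposition}

A large cluster has many slice variables, but they are spread over a proportionally longer interval.
The two effects cancel, and the cluster contributes a term close to one to $\Lambda$.
For the rest of this section we take $\sigma=0$.

\begin{corollary}[Larger clusters reduce the overhead]\label{cor:mono}
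For fixed $H$, the conditional law of $D_n$ is stochastically decreasing in each $n_h$. Among all partitions with $H$ clusters, of sets of any size, it is largest for $H$ singletons.
\end{corollary}

To state the main result, define, for $y>0$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:Phi}
\Phi_\alpha(y,\delta)=\min_{0<s\le1}\frac{\{s\log y+\log(1/\delta)\}_+}{\log(1+s/\alpha)}.
\end{equation}
The minimum exists because the ratio is continuous and diverges as $s\downarrow0$.
Let $q_\delta(\rho_n)$ be the smallest integer $k\ge0$ such that $\PP(D_n>k\mid\rho_n)\le\delta$.

\begin{theorem}[Sample-size-free bound on the truncation level]\label{thm:main}
For every $\alpha>0$, $n\ge1$, $\delta\in(0,1)$ and partition $\rho_n$,
\begin{equation}\label{eq:main}
\PP\Bigl(K_n-H_n\le\bigl\lceil\Phi_\alpha(y_\delta,\delta/2)\bigr\rceil\Bigm|\rho_n\Bigr)\ge1-\delta,
\qquad y_\delta=\alpha H_n\log\frac{2eH_n}{\delta}.
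\end{equation}
In particular, with $L=(\log y_\delta)_+$ and $\ell=\log(2/\delta)$,
\begin{equation}\label{eq:bern}
q_\delta(\rho_n)\le1+\alpha L+\sqrt{2\alpha L\ell}+\bigl(\alpha+\tfrac12\bigr)\ell,
\end{equation}
and, for $\delta\le1/2$,
\begin{equation}\label{eq:upper}
q_\delta(\rho_n)\le\Phi_\alpha(H_n,\delta)+C_\alpha\sqrt{\log(H_n/\delta)}.
\end{equation}
\end{theorem}

As an example, take $\alpha=1$, $H_n=3$ and $\delta=0.01$.
For $n=12{,}000$, the constants of \citet{fg} make the bound in \eqref{eq:fg} about $754$.
The choice $s=1$ in \eqref{eq:main} gives $13$, for every $n$.

The next two corollaries describe a typical iteration and the most expensive iteration of a long run.

\begin{corollary}[Moments and Gaussian limit]\label{cor:clt}
For every $p\ge1$ there is a constant $C_{p,\alpha}$ such that, for all $n$ and $\rho_n$,
\[
\EE\bigl[(D_n-\alpha\log H_n)_+^p\bigm|\rho_n\bigr]\le C_{p,\alpha}(1+\log H_n)^{p/2}.
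\]
Along any sequence of partitions with $H_n\to\infty$, the conditional law of $(D_n-\alpha\log H_n)/\sqrt{\alpha\log H_n}$ converges to the standard Normal.
\end{corollary}

This limit parallels the known one for the largest stick-breaking label in a prior sample of size $n$, which is centered at $\alpha\log n$ \citep[see][]{yakubovich}.
Indeed, Proposition~\ref{prop:law} can be written as $\PP(D_n\le k\mid\rho_n)=\EE[(1-R_k)^N]$ with $N\sim\mathrm{Poisson}(g^\star\Lambda)$, so $D_n$ is distributed as the largest label in a sample of random size $N$.

\begin{corollary}[Almost-sure growth of the largest overhead]\label{cor:run}
Fix $\alpha$, a dataset and an initial state, and let $D^{(t)}_n$ be the overhead at iteration $t$. Then, almost surely,
\[
\lim_{T\to\infty}\frac{\max_{t\le T}D_n^{(t)}}{\log T}=\frac1{\log(1+1/\alpha)}.
\]
\end{corollary}

The last result of this section is a matching lower bound.
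Unlike Proposition~3.6 of \citet{fg}, which concerns the partition into singletons, it applies to every partition and every confidence level.

\begin{proposition}[Tightness for every partition]\label{prop:tight}
Let $a_\alpha=1/(4^{1/\alpha}-1)$. For every $n\ge1$, $\rho_n$ and $\delta\in(0,1)$, with $\lambda=\Phi_\alpha(a_\alpha H_n,\delta)$,
\begin{equation}\label{eq:lower}
\PP\bigl(K_n-H_n\ge\lambda-4\sqrt\lambda\bigm|\rho_n\bigr)\ge\tfrac9{16}\,\delta.
\end{equation}
Consequently, for all $n$, $\rho_n$ and $\delta\le1/2$,
\begin{equation}\label{eq:twosided}
\bigl|q_\delta(\rho_n)-\Phi_\alpha(H_n,\delta)\bigr|\le C_\alpha\sqrt{\log(H_n/\delta)}.
\end{equation}
\end{proposition}

This is \eqref{eq:headline}.
Since $\Phi_\alpha(H_n,\delta)\ge\alpha\log(H_n/\delta)$, the ratio $q_\delta(\rho_n)/\Phi_\alpha(H_n,\delta)$ tends to one whenever $H_n/\delta\to\infty$.
In particular, the quantile is asymptotic to $\alpha\log H_n$ when $\log(1/\delta)=o(\log H_n)$, and to $\log(1/\delta)/\log(1+1/\alpha)$ when $\delta\to0$ and $\log H_n=o(\log(1/\delta))$.

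\section{Bounds for Pitman--Yor, hierarchical and ordered slice samplers}\label{sec:ext}

We first let the discount be positive.
The residual mass $R_k$ then decays polynomially, and the number $S_n$ of singleton clusters affects the leading order.
The notation $f\asymp g$ means that $f/g$ lies between two positive constants depending only on $(\sigma,\alpha)$.

\begin{theorem}[Tail of the Pitman--Yor overhead]\label{thm:py}
Let $\sigma\in(0,1)$ and $\alpha>-\sigma$. For every $n\ge1$, partition $\rho_n$ and integer $k\ge0$,
\[
\PP(K_n-H_n>k\mid\rho_n)\asymp\min\bigl\{1,\;H_nx_k+S_nx_k^{1-\sigma}\bigr\},
\qquad x_k=H_n\Bigl(1+\frac k{H_n}\Bigr)^{-(1-\sigma)/\sigma}.
\]
\end{theorem}

\begin{corollary}[Quantiles and the threshold for a finite mean]\label{cor:py}
In the setting of Theorem~\ref{thm:py}, there is $\delta_0=\delta_0(\sigma,\alpha)>0$ such that, for all $n$, $\rho_n$ and $\delta\le\delta_0$,
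\[
q_\delta(\rho_n)\asymp H_n^{1/(1-\sigma)}\Bigl\{(H_n/\delta)^{\sigma/(1-\sigma)}+(S_n/\delta)^{\sigma/(1-\sigma)^2}\Bigr\}.
\]
Let $p>0$. If $S_n\ge1$, then $\EE[D_n^p\mid\rho_n]<\infty$ exactly when $p<(1-\sigma)^2/\sigma$. If $S_n=0$, the condition is $p<(1-\sigma)/\sigma$.
Hence, if the posterior gives positive probability to some partition containing a singleton, the stationary mean of $K_n$ is finite if and only if
\[
\sigma<\frac{3-\sqrt5}2\approx0.382.
\]
\end{corollary}

For fixed $\delta\le\delta_0$, the worst case over partitions of $[n]$ is thus of order $n^{1/(1-\sigma)^2}$.
The hypothesis on the posterior holds for every mixture with a strictly positive kernel.
For comparison, \citet{canale} study samplers that keep the stick-breaking order. Their lower bound indicates a breakdown at $\sigma\ge1/2$, while in their experiments the number of components had to be capped already at $\sigma=0.4$.

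We next consider the hierarchical DP of \citet{teh}.
Here $G_0\sim\mathrm{DP}(\gamma,P_0)$, the measures $G_j\mid G_0\sim\mathrm{DP}(\alpha,G_0)$, $j\in[J]$, are independent, and the latent variables of the nonempty group $j$ are drawn from $G_j$.
Slice samplers for this model appear in \citet{ge} and \citet{amini}; we analyze the following direct analogue of Algorithm~\ref{alg}.
Let $n_{jh}$ be the number of observations of group $j$ in cluster $h$, with $n_{jh}=0$ for $h>H$.
Let $m_{jh}$ be the corresponding table counts, so that $m_{jh}\ge1$ whenever $n_{jh}\ge1$; dots denote sums.
Given all counts, the global weights are drawn as
\[
(\beta_1,\dots,\beta_H,\beta^\star)\sim\mathrm{Dirichlet}(m_{\cdot1},\dots,m_{\cdot H},\gamma),\qquad\beta_{H+k}=\beta^\star V_kR_{k-1},
\]
with independent $V_k\sim\mathrm{Beta}(1,\gamma)$.
Given these, the group weights $(\pi_{jk})_{k\ge1}$ are independent DPs on $\mathbb N$ with parameters $(\alpha\beta_k+n_{jk})_{k\ge1}$.
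The sampler draws independent $u_{ji}\sim\mathrm{Uniform}(0,\pi_{j,c_{ji}})$ and stops at
\[
K_n^{\mathrm{hier}}=\min\Bigl\{k\ge H:\ \sum_{l>k}\pi_{jl}<\min_iu_{ji}\ \text{ for every }j\in[J]\Bigr\}.
\]
Although $J$ conditions must now hold at once, even the dependence on $H$ disappears.

\begin{theorem}[Bounded overhead for the hierarchical DP]\label{thm:hdp}
For every number of groups, every configuration of counts and every integer $k\ge0$,
\[
\PP\bigl(K_n^{\mathrm{hier}}-H_n>k\bigm|(n_{jh}),(m_{jh})\bigr)\le\alpha\gamma\log4\,\Bigl(\frac\gamma{1+\gamma}\Bigr)^k.
\]
In particular, the mean overhead is at most $\alpha\gamma(1+\gamma)\log4$.
\end{theorem}

Finally, the bound for the DP does not depend on relabeling the clusters.
In the version of Walker's sampler given by \citet{kalli}, the labels $\boldsymbol c_n=(c_1,\dots,c_n)\in\mathbb N^n$ refer to the stick-breaking order.
With $n_j=\#\{i:c_i=j\}$ and $n_{>j}=\sum_{l>j}n_l$, one draws independent $V_j\sim\mathrm{Beta}(1+n_j,\alpha+n_{>j})$, sets $\pi_j=V_j\prod_{l<j}(1-V_l)$, draws the $u_i$ as in step~3, and stops at $K_n^{\mathrm{ord}}=\min\{k:\sum_{j>k}\pi_j<u_{\min}\}$.

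\begin{proposition}[Overhead beyond the largest occupied label]\label{prop:ord}
For every $\boldsymbol c_n$ with $H_n$ distinct labels and every $\delta\in(0,1)$,
\[
\PP\Bigl(K_n^{\mathrm{ord}}-\max_ic_i\le\bigl\lceil\Phi_\alpha(\alpha H_n,\delta)\bigr\rceil\Bigm|\boldsymbol c_n\Bigr)\ge1-\delta.
\]
\end{proposition}

\section{Comparison with alternative algorithms for mixture models}\label{sec:cost}

We return to Algorithm~\ref{alg} with $\sigma=0$.
Step~5 requires $W_n=\sum_i|A_i|$ likelihood evaluations, of which $W_n^{\mathrm{new}}=\sum_i|A_i\setminus[H_n]|$ involve unoccupied components.
\citet{fg} use $W_n\le nK_n$, which allows the latter to number $n\log n$.
In fact, an unoccupied component is available to few observations.
Let $n_{(1)}\ge\dots\ge n_{(H)}$ be the ordered cluster sizes, and put
\[
\Psi(\rho_n)=\sum_{h=1}^H\sum_{k=1}^H\min(n_h,n_k)=\sum_{j=1}^H(2j-1)\,n_{(j)},
\qquad\text{so that}\quad\max(n,H^2)\le\Psi(\rho_n)\le nH.
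\]

\begin{theorem}[Number of likelihood evaluations]\label{thm:work}
For every $\alpha>0$, $n\ge1$ and $\rho_n$,
\[
\alpha H_n\le\EE[W_n^{\mathrm{new}}\mid\rho_n]\le\tfrac32\alpha H_n,
\qquad
\tfrac12\Psi(\rho_n)\le\EE[W_n-W_n^{\mathrm{new}}\mid\rho_n]\le\tfrac32\Psi(\rho_n).
\]
If $Y$ is generated as in Definition~\ref{def:model} and the chain is stationary given $Y$, then, averaging also over $Y$,
\[
\EE[W_n]=n(1+\alpha\log4).
\]
\end{theorem}

Consider a mixture in which a likelihood evaluation or a random draw takes constant time and step~2 takes time $O(n)$, such as a conjugate mixture of Normals.
If the weights are sorted once per iteration, each $A_i$ is an initial segment of the sorted list and is read in time $O(|A_i|)$.
Sorting takes time $O(K_n^2)$ at most, and $\EE[K_n^2\mid\rho_n]\le C_\alpha H_n^2$ by Corollary~\ref{cor:clt}.
For fixed $\alpha$, the expected time of an iteration is therefore of exact order $\Psi(\rho_n)$.

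Table~\ref{tab} compares this with the marginal sampler based on the Chinese restaurant process (CRP), which evaluates every occupied cluster for every observation.
The expected cost of the slice sampler is never of larger order than $nH_n$.
For data from the model, where $\EE[H_n]\sim\alpha\log n$, it is smaller by a factor $\log n$, and has the same order as the cost of a blocked Gibbs sampler with fixed truncation.

\begin{table}[htb]
\centering
\small
\begin{tabular}{lccc}
\toprule
Regime & CRP & Slice, from \eqref{eq:fg} & Slice, expected time\\
\midrule
Arbitrary partition & $nH_n$ & $O_\PP(nH_n+n\log n)$ & $\Theta(\Psi(\rho_n))$\\
$H_n=O(1)$ & $n$ & $O_\PP(n\log n)$ & $\Theta(n)$\\
Data from the model, at stationarity & $n\log n$ & $O_\PP(n\log n)$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\caption{Order of the cost of one iteration for DP mixtures with fixed $\alpha$.}
\label{tab}
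\end{table}

\section{Conclusion}\label{sec:conclusion}

The overhead of the DP slice sampler is governed by the number of occupied clusters and not by the sample size.
Its upper quantiles are given by \eqref{eq:headline} for every partition, and the extra components account for only $\Theta(\alpha H_n)$ likelihood evaluations on average.
The hierarchical DP has a smaller overhead still, while a positive Pitman--Yor discount makes the overhead polynomial and heavy-tailed.

All these results concern the cost of iterations and do not address how many are needed, so the comparison in Table~\ref{tab} should be read together with information on mixing.
Moreover, the threshold in Corollary~\ref{cor:py} refers to the stopping rule in step~4.
An implementation that generates only the weights exceeding $u_{\min}$ may have a different threshold.

\appendix
\section{Proofs}\label{app}

Unless stated otherwise, probabilities and expectations are conditional on the current partition, labels or counts, and we drop the subscript $n$ from $D_n$, $H_n$ and $S_n$.

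\subsection{Proof of Proposition~\ref{prop:law}}\label{app:law}

Take independent variables $g_h\sim\mathrm{Gamma}(n_h-\sigma)$, $g^\star\sim\mathrm{Gamma}(\theta)$ and $U_i\sim\mathrm{Uniform}(0,1)$, and let $\bar g=g^\star+\sum_hg_h$.
Steps 1 and 3 of Algorithm~\ref{alg} are realized by $\pi_h=g_h/\bar g$, $\pi^\star=g^\star/\bar g$ and $u_i=g_{c_i}U_i/\bar g$.
The normalization cancels in $Q$:
\begin{equation}\label{eq:M}
Q=\frac{g^\star}{\min_hM_h},\qquad M_h=g_h\min_{i:c_i=h}U_i,
\end{equation}
where $g^\star,M_1,\dots,M_H$ are independent.

Recall that the product of independent $\mathrm{Beta}(a,b)$ and $\mathrm{Gamma}(a+b)$ variables is $\mathrm{Gamma}(a)$.
We use this twice.
First, $g_h\eqd b_hg_h'$, with $g'_h\sim\mathrm{Gamma}(n_h+1)$ independent of $b_h$.
Second, $\min_{i:c_i=h}U_i\sim\mathrm{Beta}(1,n_h)$, so its product with $g_h'$ is a standard exponential variable $\mathcal E_h$.
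Thus
\begin{equation}\label{eq:Mlaw}
M_h\eqd b_h\mathcal E_h,\qquad\text{with $b_h$ and $\mathcal E_h$ independent.}
\end{equation}
Given $(b_h)$, the minimum of the $b_h\mathcal E_h$ is exponential with rate $\Lambda$.
Hence $Q\eqd g^\star\Lambda/\mathcal E$. This law is continuous, and
\[
\PP(Q\le x)=\PP(\mathcal E\ge g^\star\Lambda/x)=\EE\bigl[e^{-g^\star\Lambda/x}\bigr]=\EE\bigl[(1+\Lambda/x)^{-\theta}\bigr].
\]
Since $R_k$ is independent of $Q$, the formula for $D$ follows from \eqref{eq:event} by taking $x=1/R_k$. \qed

\subsection{Proof of Corollary~\ref{cor:mono}}

For $\sigma=0$ we may take $b_h=\xi_h^{1/n_h}$ with independent uniform variables $\xi_h$.
Then $\Lambda$ is decreasing in each $n_h$, so $\PP(D\le k)=\EE[(1+\Lambda R_k)^{-\alpha}]$ is increasing in each $n_h$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with some properties of $\Phi_\alpha$, which is nondecreasing in $y$ and nonincreasing in $\delta$.

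\begin{lemma}\label{lem:Phi}
Let $\delta\in(0,1)$, $\ell=\log(1/\delta)$ and $L=\log y$.
\begin{enumerate}
\item[(a)] For $y,y'>0$, $\;|\Phi_\alpha(y,\delta)-\Phi_\alpha(y',\delta)|\le(\alpha+\frac12)|\log(y/y')|$.
\item[(b)] For $y\ge1$, $\;\alpha(L+\ell)\le\Phi_\alpha(y,\delta)\le\alpha L+\sqrt{2\alpha L\ell}+(\alpha+\frac12)\ell$.
\item[(c)] For $y\ge1$, $\;\Phi_\alpha(y,\delta/2)\le\Phi_\alpha(y,\delta)+\sqrt{2\alpha L/\ell}+\alpha+\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities $2x/(2+x)\le\log(1+x)\le x$, valid for $x\ge0$, give
\begin{equation}\label{eq:spsi}
\alpha\le s/\psi(s)\le\alpha+s/2.
\end{equation}
For each $s\in(0,1]$, the ratio in \eqref{eq:Phi} is therefore $(\alpha+\frac12)$-Lipschitz in $\log y$, which proves (a).
If $L\ge0$, then \eqref{eq:spsi} also gives
\[
\alpha(L+\ell)\le\frac{sL+\ell}{\psi(s)}\le\alpha L+\frac\ell2+\frac{sL}2+\frac{\alpha\ell}s.
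\]
If $L\ge2\alpha\ell$, take $s=\sqrt{2\alpha\ell/L}$, so that the last two terms sum to $\sqrt{2\alpha L\ell}$.
Otherwise take $s=1$ and use $L\le\sqrt{2\alpha L\ell}$. This proves (b).

For (c), let $s$ attain the minimum defining $\Phi_\alpha(y,\delta)$.
By \eqref{eq:spsi}, $\Phi_\alpha(y,\delta)\ge\alpha L+\ell/\psi(s)$, and so (b) yields $1/\psi(s)\le\sqrt{2\alpha L/\ell}+\alpha+\frac12$.
The same $s$ shows that $\Phi_\alpha(y,\delta/2)\le\Phi_\alpha(y,\delta)+(\log2)/\psi(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The term of $\Lambda$ associated with a singleton has infinite mean, so we truncate.
Let $x=2H/\delta$ and $\widetilde\Lambda=\sum_h\min(1/b_h,x)$.
For $t\ge1$ we have $\PP(1/b_h>t)=t^{-n_h}\le1/t$. Therefore
\begin{equation}\label{eq:trunc}
\PP(\Lambda\ne\widetilde\Lambda)\le\frac Hx=\frac\delta2,\qquad
\EE[\widetilde\Lambda]\le H(1+\log x)=\frac{y_\delta}\alpha.
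\end{equation}
For $v\ge0$ and $s\in(0,1]$, we have $1-(1+v)^{-\alpha}\le\min(1,\alpha v)\le(\alpha v)^s$.
Proposition~\ref{prop:law}, Jensen's inequality and \eqref{eq:psi} now give
\[
\PP(D>k)\le\frac\delta2+\EE\bigl[(\alpha\widetilde\Lambda)^s\bigr]\,\EE[R_k^s]\le\frac\delta2+y_\delta^s\,e^{-k\psi(s)}.
\]
Take $k=\lceil\Phi_\alpha(y_\delta,\delta/2)\rceil$ and let $s$ be the corresponding minimizer.
Then $k\psi(s)\ge s\log y_\delta+\log(2/\delta)$, so the last term is at most $\delta/2$.
This proves \eqref{eq:main}, and \eqref{eq:bern} follows from Lemma~\ref{lem:Phi}(b) applied to $\max(y_\delta,1)$ and $\delta/2$.

Finally, for $\delta\le1/2$, parts (a) and (c) of the lemma give
\[
\Phi_\alpha(y_\delta,\delta/2)\le\Phi_\alpha(H,\delta)+\sqrt{\frac{2\alpha\log H}{\log2}}+\Bigl(\alpha+\frac12\Bigr)\Bigl\{1+\Bigl|\log\Bigl(\alpha\log\frac{2eH}\delta\Bigr)\Bigr|\Bigr\}.
\]
Since $\log(H/\delta)\ge\log2$, this implies \eqref{eq:upper}.
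\end{proof}

\subsection{Proof of Corollary~\ref{cor:clt}}

Let $L=\log H$ and $t\ge1$.
By \eqref{eq:upper} with $\delta=e^{-t}$ and Lemma~\ref{lem:Phi}(b),
\[
\PP\bigl(D-\alpha L>C_\alpha t\sqrt{1+L}\bigr)\le e^{-t}.
\]
Integrating this tail gives the moment bound.

Now let $H\to\infty$. We have $\Lambda\ge H$, while \eqref{eq:trunc} and Markov's inequality give $\Lambda=O_\PP(H\log H)$.
By Proposition~\ref{prop:law}, $\log Q=\log H+O_\PP(\log\log H)$; in particular $\PP(Q>1)\to1$.
By \eqref{eq:event}, on $\{Q>1\}$ the variable $D-1$ counts the points $-\log R_k$, $k\ge1$, in $(0,\log Q]$.
Given $Q$, it is thus Poisson with mean $\alpha\log Q$.
The central limit theorem for the Poisson distribution shows that $(D-\alpha\log Q)/\sqrt{\alpha\log Q}$ is asymptotically standard Normal, and Slutsky's lemma allows us to replace $\log Q$ by $\log H$. \qed

\subsection{Proof of Corollary~\ref{cor:run}}

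Fix $\varepsilon\in(0,1)$.
Apply \eqref{eq:main} at iteration $t\ge2$ with $\delta=t^{-1-\varepsilon}$, using $s=1$ and $H\le n$.
By the Borel--Cantelli lemma, almost surely, for all large $t$,
\[
D^{(t)}\le1+\frac{\log\bigl\{2\alpha n\,t^{1+\varepsilon}\log(2en\,t^{1+\varepsilon})\bigr\}}{\psi(1)}=\frac{(1+\varepsilon+o(1))\log t}{\psi(1)}.
\]
For the reverse bound, the function $v\mapsto1-(1+v)^{-\alpha}$ is concave and vanishes at zero.
Since $\Lambda\ge1$ and $R_k\le1$, Proposition~\ref{prop:law} gives, for every partition,
\[
\PP(D>k)\ge(1-2^{-\alpha})\,\EE[R_k]=(1-2^{-\alpha})\,e^{-k\psi(1)}.
\]
Let $k_T=\lfloor(1-\varepsilon)\log T/\psi(1)\rfloor$.
Conditioning successively on the past of the chain, we obtain
\[
\PP\Bigl(\max_{t\le T}D^{(t)}\le k_T\Bigr)\le\bigl\{1-(1-2^{-\alpha})T^{-1+\varepsilon}\bigr\}^T\le\exp\{-(1-2^{-\alpha})T^\varepsilon\},
\]
which is summable in $T$.
We conclude by applying the Borel--Cantelli lemma again and letting $\varepsilon\downarrow0$ along a sequence. \qed

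\subsection{Proof of Proposition~\ref{prop:tight}}

We need a reverse Chernoff inequality, obtained by the usual change of measure.

\begin{lemma}\label{lem:poisson}
Let $N\sim\mathrm{Poisson}(\mu)$, $\lambda\ge\mu>0$ and $I=\lambda\log(\lambda/\mu)-\lambda+\mu$. Then $\PP(N\ge\lambda-4\sqrt\lambda)\ge\frac34e^{-I}$.
\end{lemma}

\begin{proof}
Put $\nu=\lambda-2\sqrt\lambda$.
If $\nu\le\mu$, then $\lambda-4\sqrt\lambda\le\mu-2\sqrt\mu$, and the claim follows from Chebyshev's inequality and $I\ge0$.
If $\nu>\mu$, let $N'\sim\mathrm{Poisson}(\nu)$.
By Chebyshev's inequality, $N'\in[\lambda-4\sqrt\lambda,\lambda]$ with probability at least $3/4$.
For every integer $j\in[0,\lambda]$,
\[
\log\frac{\PP(N'=j)}{\PP(N=j)}=j\log\frac\nu\mu-\nu+\mu\le\lambda\log\frac\nu\mu-\nu+\mu\le I,
\]
because $v\mapsto\lambda\log v-v$ is maximal at $v=\lambda$.
It remains to sum $\PP(N=j)\ge e^{-I}\PP(N'=j)$ over $j\in[\lambda-4\sqrt\lambda,\lambda]$.
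\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
If $\lambda=0$, then \eqref{eq:lower} is trivial, so assume $\lambda>0$.
Let $L=\log(a_\alpha H)$ and $\ell=\log(1/\delta)$, and let $s$ attain the minimum defining $\lambda$.
The numerator in \eqref{eq:Phi} is positive on $(0,1]$, so the function $r\mapsto\lambda\psi(r)-rL-\ell$ is nonpositive there and vanishes at $r=s$.
Its derivative at $s$ is therefore nonnegative, and is zero if $s<1$. In other words, with
\[
t=\frac\lambda{\alpha+s},\qquad x=t-L,\qquad\mu=\alpha t,
\]
we have $x\ge0$ and $sx=x$.
Since $\lambda/\mu=1+s/\alpha$ and $\lambda-\mu=st$, the quantity $I$ of Lemma~\ref{lem:poisson} equals $\lambda\psi(s)-st$. Hence
\begin{equation}\label{eq:split}
\ell=\lambda\psi(s)-sL=I+x.
\end{equation}
Using Proposition~\ref{prop:law}, $\Lambda\ge H$, and the concavity of $v\mapsto1-(1+v)^{-\alpha}$,
\[
\PP(Q>e^t)\ge1-\bigl(1+e^{-x}/a_\alpha\bigr)^{-\alpha}\ge e^{-x}\bigl\{1-(1+1/a_\alpha)^{-\alpha}\bigr\}=\tfrac34e^{-x}.
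\]
The variable $N=\#\{k\ge1:R_k\ge e^{-t}\}$ is $\mathrm{Poisson}(\mu)$ and independent of $Q$, and $D\ge N$ on $\{Q>e^t\}$.
Lemma~\ref{lem:poisson} and \eqref{eq:split} give
\[
\PP\bigl(D\ge\lambda-4\sqrt\lambda\bigr)\ge\tfrac34e^{-x}\cdot\tfrac34e^{-I}=\tfrac9{16}\,\delta,
\]
which is \eqref{eq:lower}.

Now let $\delta\le1/2$, $\delta'=9\delta/5\le9/10$ and $\lambda'=\Phi_\alpha(a_\alpha H,\delta')$.
Since $9\delta'/16>\delta$, \eqref{eq:lower} implies $q_\delta(\rho_n)\ge\lambda'-4\sqrt{\lambda'}$.
Also $\Phi_\alpha(H,\delta')\le\Phi_\alpha(H,\delta)\le\Phi_\alpha(H,\delta'/2)$ and $\log(1/\delta')\ge\log(10/9)$.
Parts (a) and (c) of Lemma~\ref{lem:Phi} thus give $|\lambda'-\Phi_\alpha(H,\delta)|\le C_\alpha\sqrt{\log(H/\delta)}$, and part (b) then gives $\lambda'\le C_\alpha\log(H/\delta)$.
This proves the lower half of \eqref{eq:twosided}; the upper half is \eqref{eq:upper}.
\end{proof}

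\subsection{Proof of Theorem~\ref{thm:py}}

Let $F$ be the distribution function of $\min_hM_h$ in \eqref{eq:M}, and let $X_k=g^\star R_k$.
By \eqref{eq:event} and independence,
\begin{equation}\label{eq:FX}
\PP(D>k)=\EE[F(X_k)].
\end{equation}
We estimate $F$ and $X_k$ separately.

\begin{lemma}\label{lem:F}
For $x>0$, $F(x)\asymp f(x):=\min\{1,Hx+Sx^{1-\sigma}\}$.
\end{lemma}

\begin{proof}
Let $p_h=\PP(M_h\le x)$. By \eqref{eq:Mlaw}, $p_h=\EE[1-e^{-x/b_h}]\ge1-e^{-x}\ge\frac12\min(1,x)$.
This settles the case $x>1$, where $f(x)=1$. Suppose $x\le1$. If $n_h\ge2$, then
\[
\frac x2\le p_h\le x\,\EE[1/b_h]=\frac{x\,n_h}{n_h-1-\sigma}\le\frac{2x}{1-\sigma}.
\]
If $n_h=1$, then $M_h=g_hU$ with $g_h\sim\mathrm{Gamma}(1-\sigma)$ and $U$ uniform.
Bounding the factor $e^{-v}$ in the gamma density by $e^{-1}$ from below on $(0,1]$, and by $1$ from above, gives
\[
\frac{x^{1-\sigma}}{e\,\Gamma(2-\sigma)}\le\PP(g_h\le x)\le p_h\le\frac{\EE[(x/U)^{1-\sigma}]}{\Gamma(2-\sigma)}=\frac{x^{1-\sigma}}{\sigma\,\Gamma(2-\sigma)}.
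\]
As $x\le x^{1-\sigma}$, it follows that $\sum_hp_h\asymp Hx+Sx^{1-\sigma}$.
Finally, $F(x)=1-\prod_h(1-p_h)$ lies between $\frac12\min(1,\sum_hp_h)$ and $\min(1,\sum_hp_h)$.
\end{proof}

\begin{lemma}\label{lem:X}
For $k\ge0$, $\EE[X_k]\asymp x_k$ and $\EE[X_k^2]\asymp x_k^2$.
\end{lemma}

\begin{proof}
Put $\kappa=(1-\sigma)/\sigma$ and $\tau=\theta/\sigma$.
The ratio $\theta/H$ lies between the positive numbers $\sigma$ and $\sigma+\alpha$, so $\theta\asymp\tau+1\asymp H$.
Since $1-V_j\sim\mathrm{Beta}(\theta+j\sigma,1-\sigma)$,
\[
\EE[X_k]=\theta\prod_{j=1}^k\Bigl(1+\frac\kappa{\tau+j}\Bigr)^{-1}.
\]
We have $|\log(1+v)-v|\le v^2/2$ for $v\ge0$, and
\[
\sum_{j\ge1}\frac1{(\tau+j)^2}\le2,\qquad0\le\sum_{j=1}^k\frac1{\tau+j}-\log\Bigl(1+\frac k{\tau+1}\Bigr)\le1.
\]
Thus $\EE[X_k]\asymp\theta\{1+k/(\tau+1)\}^{-\kappa}\asymp x_k$. For the second moment,
\[
1\le\frac{\EE[X_k^2]}{\EE[X_k]^2}=\Bigl(1+\frac1\theta\Bigr)\prod_{j=1}^k\Bigl\{1+\frac{1-\sigma}{(\theta+j\sigma)(\theta+j\sigma+2-\sigma)}\Bigr\}\le\Bigl(1+\frac1{\alpha+\sigma}\Bigr)e^{2/\sigma^2}.\qedhere
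\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:py}]
The function $f$ is concave and nondecreasing, with $f(0)=0$.
Hence $\min(1,t)f(x)\le f(tx)\le\max(1,t)f(x)$ for $t>0$.
By the inequalities of Jensen and of Paley--Zygmund,
\[
f(\EE[X_k])\ge\EE[f(X_k)]\ge f\bigl(\tfrac12\EE[X_k]\bigr)\,\PP\bigl(X_k\ge\tfrac12\EE[X_k]\bigr)\ge\frac{\EE[X_k]^2}{8\,\EE[X_k^2]}\,f(\EE[X_k]).
\]
Lemma~\ref{lem:X} then gives $\EE[f(X_k)]\asymp f(x_k)$, and the theorem follows from \eqref{eq:FX} and Lemma~\ref{lem:F}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:py}}

With $\kappa=(1-\sigma)/\sigma$, put
\[
\Delta_1=H^{1/(1-\sigma)}(H/\delta)^{\sigma/(1-\sigma)},\qquad\Delta_2=H^{1/(1-\sigma)}(S/\delta)^{\sigma/(1-\sigma)^2},\qquad\Delta=\max(\Delta_1,\Delta_2).
\]
Theorem~\ref{thm:py} states that $c\min(1,\delta w_k)\le\PP(D>k)\le C\min(1,\delta w_k)$, where $c,C>0$ depend only on $(\sigma,\alpha)$ and
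\[
w_k=\Bigl(\frac{\Delta_1}{H+k}\Bigr)^\kappa+\Bigl(\frac{\Delta_2}{H+k}\Bigr)^{\kappa(1-\sigma)}.
\]
For a large constant $C'$ and $k=\lceil C'\Delta\rceil$ we have $w_k\le1/C$, so $q_\delta(\rho_n)\le(C'+1)\Delta$.
Next choose $c'>0$ so small that $H+k\le2c'\Delta$ implies $w_k>1/c$.
Since $\Delta\ge H\delta^{-1/\kappa}$, there is $\delta_0\in(0,c)$ such that $H\le c'\Delta$ whenever $\delta\le\delta_0$.
For such $\delta$ and $k=\lfloor c'\Delta\rfloor$ we get $\PP(D>k)>\delta$, so $q_\delta(\rho_n)\ge c'\Delta$.

For a fixed partition, $\PP(D>k)$ is of exact order $k^{-\kappa(1-\sigma)}$ as $k\to\infty$ if $S\ge1$, and of exact order $k^{-\kappa}$ if $S=0$.
This gives the moment criteria.
The stationary mean of $K_n$ is a finite mixture of conditional means.
Under the stated hypothesis it is therefore finite exactly when $(1-\sigma)^2>\sigma$, that is, when $\sigma<(3-\sqrt5)/2$. \qed

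\subsection{Proof of Theorem~\ref{thm:hdp}}

Condition first on $\beta=(\beta_l)_{l\ge1}$.
Write $\pi_{jl}=g_{jl}/\sum_rg_{jr}$ and $u_{ji}=\pi_{j,c_{ji}}U_{ji}$, with independent $g_{jl}\sim\mathrm{Gamma}(\alpha\beta_l+n_{jl})$ and uniform $U_{ji}$.
The tail sum $T_j=\sum_{l>H+k}g_{jl}$ is $\mathrm{Gamma}(\varepsilon)$, where $\varepsilon=\alpha\beta^\star R_k$.
For each pair $(j,h)$ with $n_{jh}\ge1$, let $M_{jh}=g_{jh}\min_{i:c_{ji}=h}U_{ji}$, which is independent of $T_j$.
If $K_n^{\mathrm{hier}}>H+k$, then $M_{jh}\le T_j$ for at least one such pair.

The variable $g_{jh}$ is stochastically larger than a $\mathrm{Gamma}(n_{jh})$ variable.
By \eqref{eq:Mlaw} with $\sigma=0$, $M_{jh}$ is stochastically larger than $U^{1/n_{jh}}\mathcal E\ge U\mathcal E$, with $U$ uniform and $\mathcal E$ an independent standard exponential. Hence
\[
\PP(M_{jh}\le T_j\mid\beta)\le1-\int_0^1\Bigl(1+\frac1u\Bigr)^{-\varepsilon}du\le\varepsilon\int_0^1\log\Bigl(1+\frac1u\Bigr)du=\varepsilon\log4.
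\]
There are at most $m_{\cdot\cdot}$ pairs with $n_{jh}\ge1$, and
\[
\EE[\varepsilon]=\frac{\alpha\gamma}{\gamma+m_{\cdot\cdot}}\Bigl(\frac\gamma{1+\gamma}\Bigr)^k.
\]
A union bound gives the tail estimate, and summing it over $k\ge0$ bounds the mean. \qed

\subsection{Proof of Proposition~\ref{prop:ord}}

Let $m=\max_ic_i$. In this proof, set $\pi^\star=\prod_{l\le m}(1-V_l)$ and $R_k=\prod_{l=m+1}^{m+k}(1-V_l)$.
Then $R_k$ satisfies \eqref{eq:psi} and is independent of $Z=\sum_{j\le m}n_j\pi^\star/\pi_j$.
For an occupied label $j$,
\[
\EE\Bigl[\frac{\pi^\star}{\pi_j}\Bigr]=\EE\Bigl[\frac{1-V_j}{V_j}\Bigr]\prod_{l=j+1}^m\EE[1-V_l]=\frac{\alpha+n_{>j}}{n_j}\prod_{l=j+1}^m\frac{\alpha+n_{>l}}{1+\alpha+n_{>l-1}}\le\frac\alpha{n_j},
\]
because the product telescopes once the $1$ is removed from each denominator, and $n_{>m}=0$.
Thus $\EE[Z]\le\alpha H$.
The event $\{K_n^{\mathrm{ord}}>m+k\}$ equals $\{u_{\min}\le\pi^\star R_k\}$.
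Given the weights, a union bound shows that its probability is at most $\min(1,ZR_k)\le(ZR_k)^s$ for every $s\in(0,1]$.
By Jensen's inequality, $\PP(K_n^{\mathrm{ord}}>m+k)\le(\alpha H)^se^{-k\psi(s)}$.
This is at most $\delta$ for $k=\lceil\Phi_\alpha(\alpha H,\delta)\rceil$ and the minimizing $s$. \qed

\subsection{Proof of Theorem~\ref{thm:work}}

We use the variables of Appendix~\ref{app:law}, with $\sigma=0$.

\emph{Unoccupied components.}
We have $H+k\in A_i$ exactly when $g^\star V_kR_{k-1}>g_{c_i}U_i$.
The DP stick-breaking weights, multiplied by an independent $\mathrm{Gamma}(\alpha)$ variable, are the points of a Poisson process on $(0,\infty)$ with intensity $\alpha x^{-1}e^{-x}$ \citep[Chapter~9]{kingman}.
The mean number of points above $v$ is $\alpha\int_1^\infty e^{-tv}\,dt/t$.
A cluster of size $m$ therefore contributes $\alpha\,w(m)$ to $\EE[W_n^{\mathrm{new}}]$, where
\[
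w(m)=m\int_1^\infty\int_0^1(1+tu)^{-m}\,du\,\frac{dt}t.
\]
Evaluating the inner integral,
\[
w(1)=\int_1^\infty\frac{\log(1+t)}{t^2}\,dt=\log4,\qquad
w(m)=\frac m{m-1}\int_1^\infty\frac{1-(1+t)^{1-m}}{t^2}\,dt\quad(m\ge2).
\]
Thus $w(2)=\log4$, and for $m\ge3$,
\[
1\le\frac m{m-1}\,(1-2^{1-m})\le w(m)\le\frac m{m-1}\le\frac32.
\]
In all cases $1\le w(m)\le3/2$, which proves the first pair of inequalities.

\emph{Occupied components.}
We have $\EE[W_n-W_n^{\mathrm{new}}]=\sum_{h,k\le H}e_{hk}$, where $e_{hk}=n_h\EE[\min(1,g_k/g_h)]$.
Clearly $e_{hh}=n_h$ and $e_{hk}\le n_h$.
If $n_h>n_k$, then $n_h\ge2$ and $e_{hk}\le n_hn_k/(n_h-1)\le2n_k$.
Hence $e_{hk}+e_{kh}\le3\min(n_h,n_k)$ for all $h\ne k$, which gives the upper bound.

For the lower bound, let $h\ne k$ and let $g'\sim\mathrm{Gamma}(n_h+1)$ be independent of $g_k$.
The variable $g'$ is stochastically larger than $g_h$, and its density at $x$ is $x/n_h$ times that of $g_h$. Therefore
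\[
e_{hk}\ge n_h\EE[\min(1,g_k/g')]=\EE[\min(g_h,g_k)]\ge\tfrac12\min(n_h,n_k).
\]
For the last step, write $g_h$ and $g_k$ as sums of independent standard exponentials and pair $\min(n_h,n_k)$ of the summands; the minimum of each pair has mean $1/2$.

\emph{Data from the model.}
If $Y$ is drawn from the model and $\rho_n$ from its posterior, then $\rho_n$ has its prior law.
By \eqref{eq:dir} and \eqref{eq:stick}, $|A_i|$ is then distributed as the number of atoms of $G$ with mass exceeding $U\,G(\{z\})$, where $G\sim\mathrm{DP}(\alpha,P_0)$, $z\mid G\sim G$, and $U$ is an independent uniform variable.
This law depends on neither $i$ nor $n$.
Taking $n=1$ shows that its mean is $1+\alpha w(1)=1+\alpha\log4$, and summing over $i$ completes the proof. \qed

\end{document}
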